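# The Reconstruction Bottleneck of Grouped Paired Flow Matching: Sharp Bounds on the Code Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Grouped Paired Flow Matching (PairedFM) edits one factor of an observation with a flow conditioned on a source code and a target code. Since the flow starts at the source, one expects that the codes can omit the $q$ latent coordinates shared by the pair. We show that in general they cannot.

Consider continuous encoders, continuous velocities with an integrable spatial Lipschitz bound, and an edited factor with finitely many values. Then $\lceil q/2\rceil$ code coordinates always suffice for zero loss. In observation dimension $D\ge2q$, this many are necessary in the worst case for every fixed deterministic $C^1$ interpolation rule in observation space. With state dimension $D\le N<2D$, the exact minimax value over rules and over models affine in the shared variable is $\min\{\lceil q/2\rceil,\lceil(2D-N)/4\rceil\}$.

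For straight paths in a bilinear model whose edited factor ranges over a sphere, we characterize the code dimension exactly among $C^1$ encoders with Lipschitz velocities. Computing it contains the immersion problem for real projective spaces. In this model the bottleneck also persists at positive loss. Finally, for flows in observation space, zero loss guarantees transfer between groups only if the code omits the shared variable. For straight paths and a compact group of orthogonal edits, such a zero-loss code exists exactly when the group is finite of odd order.

## 1 INTRODUCTION

An autoencoder must store whatever it is asked to reproduce. PairedFM (Anonymous, 2027), which we call the source paper, aims to avoid this requirement. It trains by flow matching (Lipman et al., 2023) between two observations and lets the initial state carry the details. With independent pairs, its Theorem 1 shows that a zero-loss code still determines the whole observation. The result that lets a code discard something is its Theorem 4, on grouped pairs.

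Grouped pairs have the form $Y_0=f(U_0,G)$ and $Y_1=f(U_1,G)$, where $U$ is edited and $G\in\mathbb R^q$ is shared. The source paper gives conditions under which the code ignores $G$. It then shows that, at zero loss, the flow combines the source's $G$ with the $U$ of a target from any group. We ask when zero loss is attainable, and with how small a code.

The difficulty appears already for $f(\pm1,g)=\pm(1,g)$. Every straight path from $(1,g)$ to $-(1,g)$ reaches the origin at time $1/2$, with velocity $-2(1,g)$. At that point the velocity field must act as a decoder that reconstructs the observation from the codes alone. It sees two codes, however, so each may hold half of $g$. We show that both the obstruction and the factor of two are general.

**Contributions.** Unless stated otherwise, encoders and velocities are continuous, and velocities have an integrable spatial Lipschitz bound.

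1. **A minimax law for interpolation rules.** For finite-valued $U$, half of the shared dimensions always suffice (Theorem 1). When $D\ge2q$, no fixed deterministic $C^1$ rule in observation space does better in the worst case. For models affine in $G$, we find the exact gain from enlarging the state (Theorem 2).
2. **Code dimensions for straight paths.** A kernel dimension determines the answer for affine models with finite-valued $U$ (Theorem 3). For a bilinear model on a sphere, with $C^1$ encoders and Lipschitz velocities, the answer is governed by the geometric dimension of a bundle over projective space (Theorem 4).
3. **Positive loss.** In the bilinear model, the straight-path loss dominates a weighted error of reconstructing $G$ from the two codes. The optimal velocity attains equality whenever the code determines $U$. Here maps need only be measurable (Theorem 5).
4. **A converse for transfer.** For flows in observation space, an encoder that attains zero loss certifies transfer if and only if it ignores $G$ (Theorem 6). Hence, for straight paths, no encoder of any dimension certifies transfer for a group of orthogonal edits that contains a flip or a half-turn.

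### 1.1 Related work

**Crossing paths.** Flows cannot follow crossing paths (Dupont et al., 2019; Liu et al., 2023). Kim et al. (2024) identify this problem for paired data, report that zero-padding does not solve it, and learn an embedding that removes the crossings. De Bortoli et al. (2023) preserve a pairing by giving the drift the entire source, and Zhang et al. (2020) realize homeomorphisms by doubling the state. Tsimpos et al. (2026) study obstructions to straight flows with independent endpoints. We determine how much conditioning is needed between the extremes of none and the entire source. We know of no earlier bound of this kind that covers all interpolation rules.

**Topological obstructions.** Kvalheim & Sontag (2024) study topological limits of autoencoders, and Bouchacourt et al. (2021) study those of disentangling group actions. Our obstruction comes from the training paths and occurs even with a binary factor and a ball of shared variables. Farber et al. (2003) connect motion planning to immersions of projective spaces, and Frick & Harrison (2020) connect families of embeddings to nonsingular bilinear maps. Theorem 4 is in the same spirit. The bilinear model follows Tenenbaum & Freeman (2000).

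**Recovery from two descriptions.** Our upper bounds adapt information dispersal (Rabin, 1989), multiple-description coding (Pradhan et al., 2004), and the genericity argument of Sauer et al. (1991). The lower bound in Theorem 5 uses the source paper's technique of conditional copies.

## 2 GROUPED PAIRING AND PATH RULES

### 2.1 Problem setup

A *model* is a continuous injection $f:\mathcal U\times\mathcal G\to\mathbb R^D$, where $\mathcal U\subset\mathbb R^r$ is nonempty and compact, $\mathcal G\subset\mathbb R^q$ is a closed ball, and $r,q\ge1$. Its image is $\mathcal Y$. The variables $U_0,U_1,G$ are independent and have full supports, and $U_0,U_1$ have the same law. An encoder $h:\mathcal Y\to\mathbb R^k$ gives codes $C_i=h(Y_i)$. We abbreviate $h(f(u,g))$ to $h(u,g)$. A model is *affine* if $f(u,g)=a(u)+A(u)g$ with $a,A$ Lipschitz.

The source paper uses the *straight path* $(1-t)y_0+ty_1$. We also allow curved paths and extra state coordinates. A *path rule* with state dimension $N\ge D$ is a $C^1$ map $(t,y_0,y_1)\mapsto I_t(y_0,y_1)\in\mathbb R^N$ on $[0,1]\times\mathbb R^D\times\mathbb R^D$ such that:

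- $I_0$ depends only on $y_0$, and its first $D$ coordinates equal $y_0$;
- the first $D$ coordinates of $I_1$ equal $y_1$;
- $I_t(y,y)$ does not depend on $t$.

The third property is used only for upper bounds. Writing $I_t=I_t(Y_0,Y_1)$, the loss is

$$R(h,v)=\mathbb E\int_0^1\|v(I_t,t\mid C_0,C_1)-\partial_tI_t\|^2\,dt.$$

As in the source paper, the velocity satisfies

$$\|v(z,t\mid c_0,c_1)-v(z',t\mid c_0,c_1)\|\le L(t)\|z-z'\|,\qquad \Lambda=\int_0^1L(t)\,dt<\infty,\tag{1}$$

for almost every $t$, all $z,z'$, and all $c_0,c_1\in h(\mathcal Y)$.

### 2.2 Exact pairs

A pair $(h,v)$ is *exact* if both maps are continuous, (1) holds for some integrable $L$, and $R(h,v)=0$. The *code dimension* $k^\star(f,I)$ is the least $k\ge1$ that admits an exact pair. Lower bounds on $k^\star$ therefore hold however large $\Lambda$ is. For comparison, a continuous autoencoder needs $k\ge q$, whereas a decoder that receives the full source needs only $h(u,g)=u$.

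Let $J_t$ denote the derivative of $g\mapsto I_t(f(u_0,g),f(u_1,g))$.

**Lemma 1 (Collisions).** *Let $(h,v)$ be exact.*

*(a) Every training path solves the ODE of $v$ for its code pair. Two training paths $I,I'$ with the same code pair satisfy $\|I_0-I'_0\|\le e^\Lambda\|I_t-I'_t\|$ for all $t$.*

*(b) Suppose $f(u_0,\cdot)$ and $f(u_1,\cdot)$ are $C^1$ near an interior point $g_*$ at which $J_0$ is injective. For each $t$, the map $g\mapsto(h(u_0,g),h(u_1,g))$ is injective near $g_*$ in $g_*+\ker J_t$. In particular, $2k\ge\dim\ker J_t$.*

## 3 CODE DIMENSION AND TRANSFER GUARANTEES

We begin with results for all path rules and then specialize to the straight path. Appendices A and B contain the proofs.

### 3.1 Half of the shared dimensions suffice

**Theorem 1 (Universal upper bound).** *For every model and path rule,*

$$k^\star(f,I)\le\lceil(q+3r-1)/2\rceil .$$

*If $\mathcal U$ is finite, then $k^\star(f,I)\le\lceil q/2\rceil$. Both bounds are achieved with a velocity that does not depend on the state.*

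Any two codes with different values of $U$ jointly determine $G$ in this construction. The resulting flow takes no details from its initial state.

### 3.2 A lower bound for every path rule

One might try to avoid collisions by bending the paths or lifting them to a larger space. The next theorem gives the exact limit of both remedies.

**Theorem 2 (Minimax code dimension).** *Let $1\le q\le D\le N<2D$. Then*

$$\min_I\max_f\,k^\star(f,I)=\min\left\{\left\lceil\frac q2\right\rceil,\left\lceil\frac{2D-N}4\right\rceil\right\},\tag{2}$$

*where $I$ ranges over path rules with state dimension $N$, and $f$ over affine models in $\mathbb R^D$ with finite $\mathcal U$ and $q$ shared coordinates. For every rule, the lower bound is realized by a model with $|\mathcal U|=2$.*

If $2q\le2D-N$, the value is $\lceil q/2\rceil$. By Theorem 1, it is then also the minimax value over all models with finite $\mathcal U$. In particular, when $q$ is small relative to $D$, extra state coordinates give no worst-case gain until the state has almost doubled.

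The proof rests on a continuity argument. The state initially determines the source and finally determines the target, so at some intermediate time it loses many directions of both.

### 3.3 The straight path

For an affine model, define

$$m=\max_{t,u_0,u_1}\dim\ker\big((1-t)A(u_0)+tA(u_1)\big).$$

**Theorem 3 (Affine models).** *For an affine model and the straight path,*

$$\lceil m/2\rceil\le k^\star\le\lfloor m/2\rfloor+2r+1.$$

*If $\mathcal U$ is finite, then $k^\star=\max\{1,\lceil m/2\rceil\}$.*

When $U$ is continuous, the correction to $m/2$ can be topological. Consider the *bilinear model*

$$f(u,g)=(u,u\otimes g),\qquad u\in\mathcal U\subset S^p,\quad \|g\|\le1,\quad p\ge1,\tag{3}$$

which is bi-Lipschitz. For $p=1$, it assigns a hue or phase $u$ to a pattern $g$. Call an exact pair *regular* if $h$ is $C^1$ in $(u,g)$ and $v$ is Lipschitz in all its arguments.

Let $\xi$ be the tautological line bundle over $\mathbb{RP}^p$, and let $j\xi$ be the sum of $j$ copies. Two bundles are *stably equivalent* if they become isomorphic after trivial bundles, possibly of different ranks, are added. The *geometric dimension* $\operatorname{gd}(j\xi)\in\{0,\dots,p\}$ is the least rank of a bundle stably equivalent to $j\xi$.

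**Theorem 4 (Exact code dimension on a sphere).** *Consider (3) with $\mathcal U=S^p$ and the straight path. Every exact pair has $k\ge p+1$ and $2k\ge p+q$. A regular exact pair with code dimension $k$ exists if and only if*

$$k\ge p+1\qquad\text{and}\qquad p+q\le2k-\operatorname{gd}\big((k-p-1)\xi\big).\tag{4}$$

Let $\varphi(p)$ count the integers $1\le i\le p$ congruent to $0,1,2$ or $4$ modulo $8$.

**Corollary 1 (Immersions of projective space).** *In the setting of Theorem 4, let $k>p$.*

*(a) A regular exact pair exists for $q=2k-p$ if and only if $2^{\varphi(p)}$ divides $k-p-1$.*

*(b) Suppose $2^{\varphi(p)}$ divides $k$ and $p<j<2k$. A regular exact pair exists for $q=2k-j$ if and only if $\mathbb{RP}^p$ immerses in $\mathbb R^j$.*

Thus a table of the smallest regular codes for all $p,q$ would give the immersion dimension of every real projective space.

### 3.4 Positive loss

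In this subsection we use (3) with any compact $\mathcal U\subset S^p$ and the straight path. Encoders and velocities need only be measurable, and velocities satisfy (1) with a fixed $L$. Put $u_t=(1-t)u_0+tu_1$ and

$$w(u_0,u_1)=\int_0^1\big(\|u_1-u_0\|-L(t)\|u_t\|\big)_+^2\,dt,\qquad \bar w=\mathbb E\,w(U_0,U_1).$$

**Theorem 5 (The loss as a reconstruction error).** *With $\widehat G=\mathbb E[G\mid U_0,U_1,C_0,C_1]$,*

$$R(h,v)\ge\mathbb E\big[w(U_0,U_1)\|G-\widehat G\|^2\big].\tag{5}$$

*If $U$ is a measurable function of the code, some $v$ attains equality. If $\mathcal U$ contains an antipodal pair, then $\bar w>0$.*

Let $\delta(n)$ be the least mean-square error of quantizing $G$ to $n$ points. Write $\operatorname{Var}(G)=\mathbb E\|G-\mathbb EG\|^2$ and $\kappa=\int_0^1\exp(2\int_s^1L)\,ds$.

**Corollary 2 (Small codes and invariant codes).** *In the same setting:*

*(a) If $h$ takes at most $M$ values, then $R\ge\bar w\,\delta(M^2)$. If $\mathcal U$ is finite and $\ell\ge|\mathcal U|$ is prime, some pair with at most $|\mathcal U|\ell$ code values has $R\le\bar w\,\delta(\ell^2)$.*

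*(b) Suppose $G$ is uniform, $h(\mathcal Y)$ lies in a ball of radius $\rho$ in $\mathbb R^k$, and $v$ is $K$-Lipschitz in each code. For every $\tau>0$,*

$$\sqrt R\ge\sqrt{\bar w/3}\,(1+2\rho/\tau)^{-2k/q}-2K\tau.$$

*(c) If $h(U,G)$ is almost surely a function of $U$, then $R\ge\bar w\operatorname{Var}(G)$ and $\kappa R\ge\Pr(U_1=-U_0)\operatorname{Var}(G)$.*

Part (a) recovers the factor of two in bits. Part (b) gives a positive loss floor whenever $2k<q$ and $\bar w>0$.

Part (c) applies under the hypotheses of the source paper's Theorem 4, which bounds the transfer error by $\kappa R$. With ten equally spaced and equally likely hues in (3), that bound is at least $\operatorname{Var}(G)/10$ for every choice of $L$.

### 3.5 Transfer between groups

Let $N=D$. Draw $Y_a=f(U_a,G_a)$ and $Y_b=f(U_b,G_b)$ independently, and run the flow from $Y_a$ with codes $h(Y_a),h(Y_b)$. An encoder $h$ *certifies transfer* if it belongs to an exact pair and every exact pair $(h,v)$ outputs $f(U_b,G_a)$ almost surely. It is *invariant* if $h(u,g)$ does not depend on $g$.

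**Theorem 6 (Invariance is necessary).** *For any model and any path rule with $N=D$, an encoder certifies transfer if and only if it is invariant and belongs to an exact pair. For an affine model and the straight path, such an encoder exists if and only if $m=0$.*

Sufficiency is the source paper's argument, and necessity is new. When $m>0$, a particular velocity may still transfer correctly. Its success is then not implied by zero loss, whatever the encoder.

## 4 EXAMPLES

All examples use the straight path.

**Groups of edits.** Let $\Gamma\subset O(q)$ be a compact group, and take $\mathcal U=\Gamma$ and $f(u,g)=(u,ug)$. The matrix $(1-t)u_0+tu_1$ can be singular only at $t=1/2$, so

$$m=\max_{u\in\Gamma}\dim\ker(u+\mathrm{Id}).$$

An element of order two has eigenvalue $-1$, and an element of odd order does not. A finite group of even order contains an element of order two. So does an infinite compact matrix group, because it contains a circle. Hence transfer can be certified exactly when $\Gamma$ is finite of odd order.

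**Image translations.** Let $\Gamma$ consist of the cyclic shifts of an $n\times n$ image. Each even cycle of pixels contributes one eigenvalue $-1$. Therefore $k^\star=n^2/4$ for even $n$, and $k^\star=1$ for odd $n$.

The odd case requires a large $\Lambda$. For a one-pixel shift, consider the span of the Fourier modes whose frequency in the shift direction is within $2e^{-\Lambda}$ of $\pi$. Nonzero differences in this span shrink by a factor smaller than $e^{-\Lambda}$ at the midpoint. Lemma 1(a) and invariance of domain give $2k\ge n(2ne^{-\Lambda}/\pi-1)$. For fixed $\Lambda$, the code dimension is again of order $n^2$.

**Two objects.** Let $\psi:\mathbb R^n\to\mathbb R^{D'}$ be any $C^1$ embedding that renders an object. Take $q=2n$, a ball $\mathcal G$ centered at zero, and the edit that exchanges two objects:

$$f(0,(\alpha,\beta))=(0,\psi(\alpha),\psi(\beta)),\qquad f(1,(\alpha,\beta))=(1,\psi(\beta),\psi(\alpha)).$$

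At zero, $\ker J_{1/2}=\{(\gamma,-\gamma)\}$, so $k^\star\ge q/4$. Neither curvature of $\psi$ nor a large $D'$ removes the bottleneck.

**Low-dimensional spheres.** For $p\le3$, periodicity and the Stiefel–Whitney class $w(j\xi)=(1+x)^j$ give $\operatorname{gd}(j\xi)=\min\{j\bmod2^{\varphi(p)},p\}$. Table 1 evaluates (4).

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $S^1$ | 3 | 4 | 7 | 8 | 11 | 12 | 15 |
| $S^2$ | – | 4 | 5 | 6 | 8 | 12 | 13 |
| $S^3$ | – | – | 5 | 6 | 7 | 8 | 13 |

Table 1: The largest $q$ that admits a regular exact pair with code dimension $k$.

## 5 DISCUSSION

The initial state supplies details only while the training paths keep them distinguishable. Wherever the paths lose a direction, the two codes must store it. This limits when the source paper's guarantees apply and does not contradict them. We make no claim that its Shapes3D data have such collisions.

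Theorem 2 concerns deterministic rules fixed before the model, so it leaves out stochastic paths and paths adapted to the data. For general continuous $U$, Theorem 3 leaves a gap of order $r$. We also do not know whether exact pairs that are not regular can beat the correction term in (4).

## A PROOFS FOR THE CODE DIMENSION

Throughout, $c_i=h(u_i,g)$ and

$$F(t,u_0,u_1,g)=(I_t,t,c_0,c_1).$$

### A.1 Collisions and extensions

*Proof of Lemma 1.* The regression residual is continuous in $(t,u_0,u_1,g)$, whose law has full support. Zero loss makes it vanish everywhere. Two training paths with the same codes therefore solve the same ODE. Grönwall's inequality, applied backward from $t$, proves (a).

For (b), let $g,g'$ approach $g_*$ within $g_*+\ker J_t$. By the $C^1$ assumption, $\|I_t-I'_t\|=o(\|g-g'\|)$, while $\|I_0-I'_0\|\ge c\|g-g'\|$ for some $c>0$. On a small enough neighborhood, (a) thus forbids equal code pairs unless $g=g'$. By invariance of domain, a continuous injection from an open subset of $\mathbb R^n$ into $\mathbb R^{2k}$ requires $2k\ge n$. □

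**Lemma 2 (Extension).** *Let $f$ be affine, and let $I$ be smooth and linear in $(y_0,y_1)$. Let $h(u,g)=c(u)+B(u)g$ with $c,B$ Lipschitz, and suppose $u$ is a Lipschitz function of $h(u,g)$. If*

$$\gamma\longmapsto\big(J_t\gamma,\;B(u_0)\gamma,\;B(u_1)\gamma\big)\tag{A.1}$$

*is injective for all $(t,u_0,u_1)$, then $(h,v)$ is exact for some Lipschitz $v$.*

*Proof.* The variables $t,u_0,u_1$ are Lipschitz functions of $F$. Subtracting the terms that do not involve $g$ shows that $(J_tg,B(u_0)g,B(u_1)g)$ is one as well. The matrix in (A.1) is Lipschitz in $(t,u_0,u_1)$, and compactness bounds its least singular value away from zero. Hence $g$ is a Lipschitz function of $F$, and so is $\partial_tI_t$. Extend this last function to the whole space by McShane's theorem, one coordinate at a time. □

**Finitely many kernels.** We use Lemma 2 as follows when $\mathcal U$ is finite. Suppose that, for each $u_0\ne u_1$, every $\ker J_t$ lies in one of finitely many subspaces of dimension at most $2k$. Draw independent Gaussian $k\times q$ matrices $B(u)$. Almost surely, each stacked matrix $(B(u_0),B(u_1))$ is injective on each of its subspaces.

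For $u_0=u_1$, the map $J_t=J_0$ is already injective, because $A(u_0)$ is. Choose the points $c(u)$ far enough apart that the compact sets $h(u,\mathcal G)$ are disjoint. Lemma 2 then gives an exact pair with code dimension $k$.

### A.2 The universal upper bound

*Proof of Theorem 1.* We first construct a continuous code with two properties: it determines $u$, and $(c_0,c_1)$ determines $g$ whenever $u_0\ne u_1$.

Suppose $\mathcal U$ is finite, and number its elements by $i=1,2,\dots$. Split $g=(\alpha,\beta)$ into two vectors of length $\lceil q/2\rceil$, padding with a zero if needed. Set

$$h(i,g)=iTe_1+\alpha+i\beta .$$

For large $T$, the code determines $i$. Two distinct values of $i$ determine $\alpha$ and $\beta$.

In general, let $n=\lceil(q+r-1)/2\rceil$. If $n\ge q$, take $h=(u,g)$. Otherwise split $g=(\alpha,\beta)\in\mathbb R^n\times\mathbb R^{q-n}$. Let $u*\beta$ be the product of the polynomials with coefficient vectors $u$ and $\beta$. It has $r+q-n-1\le n$ coefficients, so we may set

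$$h(u,g)=(u,\alpha+u*\beta)\in\mathbb R^{r+n}.$$

The two codes determine $(u_1-u_0)*\beta$. Real polynomials have no zero divisors, so for $u_0\ne u_1$ the codes determine $\beta$, and then $\alpha$.

When $u_0=u_1$, we have $\partial_tI_t=0$. Thus $\partial_tI_t$ is constant on every fiber of $(t,u_0,u_1,g)\mapsto(t,c_0,c_1)$. This is a continuous map on a compact space, hence a quotient map onto its image. So $\partial_tI_t$ is a continuous function of $(t,c_0,c_1)$ on that image. Tietze's theorem extends it to a continuous velocity with $L=0$. □

### A.3 The minimax law

Put $s=2D-N\ge1$ and $j=\lceil s/2\rceil$. The right side of (2) equals $\lceil\min\{q,j\}/2\rceil$.

*Proof of Theorem 2: lower bound.* Fix a rule and two points $y_0\ne y_1$. Let $P_t$ and $Q_t$ be the derivatives of $I_t$ at $(y_0,y_1)$ in its first and second arguments. Define

$$W_t=\{(\alpha,\beta)\in\mathbb R^D\times\mathbb R^D:P_t\alpha+Q_t\beta=0\},\qquad\dim W_t\ge s.$$

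We claim that, for some $t$, both coordinate projections of $W_t$ have rank at least $j$. Consider the closed sets

$$T_0=\{t:\dim\ker Q_t\ge j\},\qquad T_1=\{t:\dim\ker P_t\ge j\}.$$

Since $Q_0=0$, we have $0\in T_0$. The first $D$ rows of $P_1$ vanish, so $\dim\ker P_1\ge D-(N-D)=s$, and $1\in T_1$.

If some $t$ belongs to both sets, the claim follows from $W_t\supset\ker P_t\times\ker Q_t$. Otherwise, connectedness of $[0,1]$ gives a time $t$ in neither set. On $W_t$, the two projections have kernels $\{0\}\times\ker Q_t$ and $\ker P_t\times\{0\}$, each of dimension at most $j-1$. Both ranks are then at least $s-j+1\ge j$. This proves the claim.

Let $n=\min\{q,j\}$. Both components of a generic linear map $\mathbb R^n\to W_t$ are injective. Since $q\le D$, they extend to injective maps $A_0,A_1:\mathbb R^q\to\mathbb R^D$. Define

$$f(i,g)=y_i+A_ig,\qquad i\in\{0,1\},$$

on a ball around zero small enough that the two images are disjoint. For the pair $(u_0,u_1)=(0,1)$ at $g=0$, the map $J_0=P_0A_0$ is injective, and $J_t=P_tA_0+Q_tA_1$ vanishes on $\mathbb R^n$. Lemma 1(b) gives $2k\ge n$.

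*Upper bound.* We construct a rule that changes coordinates in sequence. For $i=0,\dots,s$, choose a smooth function $\lambda_i(t)$ that equals $0$ for $t\le i/(s+1)$ and $1$ for $t\ge(i+1)/(s+1)$. For $1\le i\le s$, let state coordinate $i$ be

$$(1-\lambda_i)y_{0,i}+\lambda_iy_{1,i}.$$

Interpolate coordinates $s+1,\dots,D$ in the same way, using $\lambda_0$. Let the $N-D=D-s$ extra coordinates hold $y_{0,s+1},\dots,y_{0,D}$ throughout. This is a path rule, and it is linear in the endpoints.

For $t\le(j+1)/(s+1)$, the state contains every coordinate of $y_0$ except possibly the first $j$. At later times, it contains every coordinate of $y_1$ except possibly those numbered $j+1,\dots,s$. Hence $\ker J_t$ lies in one of

$$A(u_0)^{-1}\operatorname{span}(e_1,\dots,e_j),\qquad A(u_1)^{-1}\operatorname{span}(e_{j+1},\dots,e_s).$$

Each $A(u)$ is injective, so both preimages have dimension at most $\min\{q,j\}$. The argument for finitely many kernels completes the proof. □

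### A.4 Affine models

*Proof of Theorem 3.* Here $J_t=(1-t)A(u_0)+tA(u_1)$, and Lemma 1(b) gives the lower bound.

Suppose $\mathcal U$ is finite. For each pair $(u_0,u_1)$, the polynomial $\det(J_t^\top J_t)$ is nonzero at $t=0$. Only finitely many times therefore have a nontrivial kernel, and the argument for finitely many kernels gives the matching upper bound.

Now let $\mathcal U$ be arbitrary. If $m=0$, apply Lemma 2 to $h(u,g)=u$. Otherwise consider the compact set

$$\mathcal Z=\{(t,u_0,u_1,\gamma):\|\gamma\|=1,\ J_t\gamma=0\}.$$

Every $J_t$ has an invertible minor of size $q-m$. Wherever a given minor is invertible, Cramer's rule expresses a kernel vector through its other $m$ coordinates, with locally Lipschitz coefficients. So countably many Lipschitz images of subsets of $\mathbb R^{2r+1}\times S^{m-1}$ cover $\mathcal Z$. Its Hausdorff dimension is at most $2r+m$.

Let $n=r+\lfloor m/2\rfloor+1$, so that $2n>2r+m$. Set $B(u)=B_0+\sum_{i=1}^ru^{(i)}B_i$, where the $n\times q$ matrices $B_i$ have independent entries uniform on $[-1,1]$.

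On $\mathcal Z$ we have $u_0\ne u_1$, so the linear map from these entries to $(B(u_0)\gamma,B(u_1)\gamma)\in\mathbb R^{2n}$ is onto. By compactness, this random vector has norm at most $\rho$ with probability $O(\rho^{2n})$, uniformly on $\mathcal Z$. It is also Lipschitz on $\mathcal Z$, uniformly in the entries. A subset of diameter $\rho$ therefore contains a zero of it with probability $O(\rho^{2n})$.

Since $\mathcal Z$ has zero $2n$-dimensional Hausdorff measure, a union bound shows that almost surely there is no zero. Lemma 2 applies to $h(u,g)=(u,B(u)g)$, whose dimension is $r+n$. □

### A.5 The sphere

Write $\underline{\mathbb R}^n$ for the trivial bundle of rank $n$. We use four classical facts.

- **(F1)** $T\mathbb{RP}^p\oplus\underline{\mathbb R}\cong(p+1)\xi$.
- **(F2)** Stably equivalent real bundles of the same rank, greater than $p$, over a $p$-dimensional CW complex are isomorphic (Husemoller, 1994, Chapter 9).
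- **(F3)** The bundle $j\xi$ is stably trivial if and only if $2^{\varphi(p)}$ divides $j$ (Adams, 1962).
- **(F4)** For $j>p$, a closed $p$-manifold immerses in $\mathbb R^j$ if and only if the sum of its tangent bundle and some bundle of rank $j-p$ is trivial (Hirsch, 1959).

For an encoder $h$, define

$$\Phi(u,g)=\tfrac12\big(h(u,g)+h(-u,g),\;h(u,g)-h(-u,g)\big)\in\mathbb R^k\times\mathbb R^k .$$

Its first component is even in $u$, and its second is odd.

*Proof of Theorem 4: necessity.* Fix $u_0$ and $g$. At $t=0$, the velocity recovers $f(u_1,g)-f(u_0,g)$ from $h(u_1,g)$. Thus $h(\cdot,g)$ is injective on $S^p$, and the Borsuk–Ulam theorem gives $k\ge p+1$.

Since $f(-u,g)=-f(u,g)$, Lemma 1(a) also gives

$$v\big(0,\tfrac12\mid h(u,g),h(-u,g)\big)=-2f(u,g).\tag{A.2}$$

So $\Phi$ is injective, and invariance of domain gives $2k\ge p+q$.

If the pair is regular, (A.2) makes $(u,g)$ a Lipschitz function of $\Phi(u,g)$. The derivative of $\Phi$ is then injective everywhere. Restrict this derivative to $g=0$ and pass to the antipodal quotient. The parities of the two components give an injective bundle map

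$$T\mathbb{RP}^p\oplus\underline{\mathbb R}^q\longrightarrow\underline{\mathbb R}^k\oplus k\xi .$$

Its orthogonal complement $\eta$ has rank $2k-p-q$. By (F1),

$$(p+1)\xi\oplus\underline{\mathbb R}^q\oplus\eta\cong\underline{\mathbb R}^{k+1}\oplus k\xi.$$

Adding a stable inverse of $(p+1)\xi$ shows that $\eta$ is stably equivalent to $(k-p-1)\xi$. This proves (4).

*Sufficiency.* Assume (4). Let $\iota(u)=(u,0)\in\mathbb R^{p+1}\times\mathbb R^{k-p-1}$. The sphere $u\mapsto(0,\iota(u))$ in $\mathbb R^k\times\mathbb R^k$ has normal spaces

$$\nu_u=\mathbb R^k\oplus\mathbb Ru\oplus\mathbb R^{k-p-1}.$$

Identify $(x,y)\in\nu_u$ with $(x,-y)\in\nu_{-u}$, where $x,y\in\mathbb R^k$. The quotient bundle over $\mathbb{RP}^p$ is

$$\nu\cong\underline{\mathbb R}^{k+1}\oplus(k-p-1)\xi,$$

of rank $2k-p>p$. By (4), some bundle $\eta$ of rank $2k-p-q$ is stably equivalent to $\nu$. By (F2), $\nu\cong\eta\oplus\underline{\mathbb R}^q$.

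Hence $\nu$ has $q$ everywhere independent sections, which we may take to be smooth. They lift to injective linear maps $S(u)=(S_+(u),S_-(u)):\mathbb R^q\to\nu_u$, with $S_+$ even and $S_-$ odd. Define

$$h(u,g)=\iota(u)+\varepsilon\big(S_+(u)+S_-(u)\big)g,\qquad\text{so that}\qquad\Phi(u,g)=(0,\iota(u))+\varepsilon S(u)g.$$

For small $\varepsilon>0$, every $h(\cdot,g)$ is an embedding, because it is $C^1$-close to $\iota$. The map $\Phi$ is also an embedding, by the tubular neighborhood theorem.

We next show that $F$ is injective. Its value determines $t$ and $I_t=(u_t,u_t\otimes g)$. If $u_t\ne0$, it determines $g$, and the two codes then determine $u_0$ and $u_1$. If $u_t=0$, then $t=1/2$ and $u_1=-u_0$. In this case the codes determine $\Phi(u_0,g)$, and hence $(u_0,g)$.

The derivative of $F$ is also injective. A vector in its kernel has zero time component. Its remaining components $(\zeta_0,\zeta_1,\gamma)$ satisfy $(1-t)\zeta_0+t\zeta_1=0$ and $u_t\otimes\gamma=0$. If $u_t\ne0$, then $\gamma=0$, and injectivity of the derivative of $h(\cdot,g)$ gives $\zeta_0=\zeta_1=0$. If $u_t=0$, then $\zeta_1=-\zeta_0$, and $(\zeta_0,\gamma)$ lies in the kernel of the derivative of $\Phi$. So it vanishes.

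Thus $F$ is a smooth injective immersion of the compact set $[0,1]\times S^p\times S^p\times\mathcal G$, and its inverse is Lipschitz. The displacement $f(u_1,g)-f(u_0,g)$ is therefore a Lipschitz function of $F$. McShane's theorem extends it to the required velocity. □

*Proof of Corollary 1.* In (a), condition (4) says that $(k-p-1)\xi$ is stably trivial, so (F3) applies.

In (b), (F1) and (F3) show that $(k-p-1)\xi$ is a stable inverse of $T\mathbb{RP}^p$. Condition (4) says that some bundle of rank $j-p$ represents this inverse. By (F2), the sum of such a bundle with the tangent bundle is trivial. Now apply (F4). □

## B PROOFS FOR POSITIVE LOSS AND TRANSFER

### B.1 The reconstruction identity

*Proof of Theorem 5.* We may assume that $R<\infty$. Condition on $(U_0,U_1,C_0,C_1)$, and let $G'$ be a conditionally independent copy of $G$. Let $e_t,e'_t$ be the corresponding regression residuals.

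The two states are at distance $\|u_t\|\|G-G'\|$, and the two required velocities are at distance $\|u_1-u_0\|\|G-G'\|$. By (1),

$$\|e_t-e'_t\|\ge\big(\|u_1-u_0\|-L(t)\|u_t\|\big)_+\|G-G'\|.$$

Under the conditional law, $\mathbb E\|e_t\|^2\ge\frac12\mathbb E\|e_t-e'_t\|^2$ and $\frac12\mathbb E\|G-G'\|^2=\mathbb E\|G-\widehat G\|^2$. Averaging and integrating over time proves (5).

Suppose the code determines $U$. Then $u_0,u_1,\widehat G$ are functions of $(c_0,c_1)$. Write a state as $z=(z^{(1)},z^{(2)})$, where $z^{(2)}$ is a $(p+1)\times q$ matrix. Set

$$\widetilde g(z)=\frac{(z^{(2)})^\top u_t}{\|u_t\|^2},\qquad\lambda=\min\left\{1,\frac{L(t)\|u_t\|}{\|u_1-u_0\|}\right\},$$

$$v=\Big(u_1-u_0,\;(u_1-u_0)\otimes\big[\widehat G+\lambda(\widetilde g(z)-\widehat G)\big]\Big).$$

Omit the term containing $\lambda$ when $u_t=0$, and take $v=0$ when $u_0=u_1$.

This field satisfies (1), because $\widetilde g$ is $1/\|u_t\|$-Lipschitz. On a training path, $\widetilde g=G$. The residual therefore has norm $(\|u_1-u_0\|-L(t)\|u_t\|)_+\|G-\widehat G\|$, which gives equality in (5).

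Finally, $x(t)=2t-1$ satisfies $x'\le Lx+(2-Lx)_+$ on $[1/2,1]$, with $x(1/2)=0$. Grönwall's inequality and Cauchy–Schwarz give

$$1=x(1)\le\int_{1/2}^1e^{\int_s^1L}\big(2-L(s)x(s)\big)_+\,ds\le\sqrt{\kappa\,w(u,-u)}.\tag{B.1}$$

So $w(u,-u)>0$. The function $w$ is continuous by dominated convergence, and $(U_0,U_1)$ has full support. Hence $\bar w>0$ if $\mathcal U$ contains an antipodal pair. □

*Proof of Corollary 2.* (a) Given $(U_0,U_1)$, the variable $G$ keeps its law and $\widehat G$ takes at most $M^2$ values. Now (5) gives the lower bound.

For the upper bound, index the cells of an optimal $\ell^2$-point quantizer by $(\alpha,\beta)\in\mathbb F_\ell^2$. Label the elements of $\mathcal U$ by distinct $i\in\mathbb F_\ell$, and use the code $(i,\alpha+i\beta)$. Two distinct labels determine the cell, and equal labels have $w=0$. Apply the equality case of Theorem 5.

(b) Round $h$ to a maximal $\tau$-separated subset of $h(\mathcal Y)$. This subset has $M\le(1+2\rho/\tau)^k$ points, and rounding increases $\sqrt R$ by at most $2K\tau$.

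A uniform $G$ lies within distance $s$ of $n$ given points with probability at most $ns^q$. Therefore

$$\delta(n)\ge\int_0^{n^{-1/q}}2s(1-ns^q)\,ds=\frac q{q+2}n^{-2/q}\ge\frac13n^{-2/q}.$$

Apply (a) to the rounded encoder.

(c) Here $\widehat G=\mathbb EG$, so (5) gives the first inequality. By (B.1), $\kappa\bar w\ge\Pr(U_1=-U_0)$, which gives the second. □

### B.2 Necessity of invariance

*Proof of Theorem 6.* Suppose $(h,v)$ is exact and $h$ is invariant. The input $(Y_a,h(Y_a),h(Y_b))$ is then the input of the training pair indexed by $(U_a,U_b,G_a)$. By Lemma 1(a) and uniqueness for the ODE, the output is $f(U_b,G_a)$.

Conversely, suppose $h$ certifies transfer, and fix an exact pair $(h,v)$. Consider the compact set

$$\mathcal T=\{(f(u_0,g),h(u_1,g)):u_0,u_1\in\mathcal U,\ g\in\mathcal G\}.$$

We claim that $\mathcal T=\mathcal Y\times h(\mathcal Y)$. If not, choose $(y,c)\in\mathcal Y\times h(\mathcal Y)$ at distance $3\varepsilon>0$ from $\mathcal T$. Let $\chi(z,c_1)\in[0,1]$ be a Lipschitz function that equals $1$ within distance $\varepsilon$ of $(y,c)$ and vanishes at distance $2\varepsilon$ or more. For a unit vector $e$, put

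$$v'=v+(\tau-t)_+\,\chi(z,c_1)\,e .$$

Choose $\tau\in(0,1)$ small enough that three conditions hold.

1. Every training path stays within $\varepsilon$ of its source until time $\tau$.
2. Every $v'$-trajectory whose source and target code are jointly within $\varepsilon/2$ of $(y,c)$ has $\chi=1$ until time $\tau$.
3. $\int_0^\tau L\le1/3$.

The first is possible by uniform continuity, and the second because $v$ is bounded on compact sets. The first condition makes the perturbation vanish on all training paths, so $(h,v')$ is exact.

For an input as in the second condition, let $\Delta(t)$ be the $v'$-trajectory minus the $v$-trajectory. For $t\le\tau$,

$$\Big\|\Delta(t)-e\int_0^t(\tau-s)\,ds\Big\|\le\frac13\max_{[0,\tau]}\|\Delta\|.$$

Thus $\max_{[0,\tau]}\|\Delta\|\le3\tau^2/4$, and consequently $\|\Delta(\tau)\|\ge\tau^2/4$. After time $\tau$, the two trajectories solve the same ODE, so their outputs differ.

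These inputs have positive probability, because $(Y_a,h(Y_b))$ has support $\mathcal Y\times h(\mathcal Y)$. So $v$ and $v'$ cannot both transfer correctly almost surely. This contradiction proves the claim.

By the claim and injectivity of $f$, every $(u_a,g_a,u_b,g_b)$ admits a value $u'$ with $h(u',g_a)=h(u_b,g_b)$. By Lemma 1(a), the flow outputs $f(u',g_a)$. Correct transfer forces $u'=u_b$ almost surely. Hence $h(U_b,G_a)=h(U_b,G_b)$ almost surely, and continuity with full support makes $h$ invariant.

Finally, consider an affine model and the straight path. If $m>0$, Lemma 1(b) shows that the code pair of every exact encoder varies with $g$, so no such encoder is invariant. If $m=0$, Lemma 2 gives an exact pair with the invariant encoder $h(u,g)=u$. □
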